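# The Dimension–Time Trade-off of Multi-Stage Planning with Foundation Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A foundation policy moves along any requested direction of a latent space, and a planner picks the directions that lead to a goal. We determine how latent dimension trades against time to the goal in stochastic, directed environments. The governing quantity is the *return time* $R$, the expected time needed to take one action and undo it. For every $k$, every communicating $n$-state environment has an embedding of dimension $\widetilde O(\delta^{-2}R^4n^{1/k})$ in which a $k$-stage planner reaches every goal, from every start, within a factor $(1+\delta)(1+R+\dots+R^{k-1})$ of the optimal expected time. No linear closure is assumed, and the dimension does not depend on the horizon. We prove a matching lower bound: with polynomially fewer than $n^{1/(k-1)}$ dimensions, a factor $(R-11)^{k-1}$ is unavoidable. The same law holds for arbitrary architectures measured in bits, and exponential dependence on $k$ persists with two actions. In deterministic environments the corresponding factor is known to be linear in $k$, so noise changes the cost of compression exponentially.

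## 1 Introduction

Reward-free pretraining aims to produce one policy that serves goals chosen after training. HILP [1] trains a policy to move along arbitrary directions of a learned embedding $\phi$. Boock, Akgül, Çelikok and Kandemir [2] adapt this design to directed environments. They represent expected hitting times as displacement readouts $\langle\phi(g)-\phi(x),\omega_g\rangle$ and plan through intermediate subgoals. The approach is useful only if a small embedding can produce fast policies for all goals at once. We ask how small it can be.

Existing guarantees fall into three groups.

*Representation results* are conditional. HILP proves optimality when a deterministic environment embeds almost isometrically. The theory of [2] evaluates a fixed policy under linear closure of the latent dynamics, and its error bound carries a horizon factor. Its authors leave representability in general environments open.

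*Landmark planners* [3, 4] compose local skills by graph search. As Steccanella et al. [5] point out, the shortest-path interpretation breaks down when a skill can fail.

*Compact routing* gives unconditional guarantees for deterministic graphs. With $\widetilde O(n^{1/k})$ bits per vertex on average, Awerbuch, Bar-Noy, Linial and Peleg [6] obtained routes at most $2^k-1$ times longer than optimal. Other schemes make this factor, called the stretch, linear in $k$ [7, 8, 9]. Linear stretch is also known for round trips in directed graphs [10].

**Table 1.** Guarantees for reaching all goals. Lemma A.2 converts the round-trip bound of [10] into the one-way bound shown.

| Work | Dynamics | Extra hypothesis | Size per state | Stretch |
|---|---|---|---|---|
| HILP [1] | deterministic | near-isometry | not bounded | $1$ |
| IEL [2] | stochastic, directed | linear closure | not bounded | evaluation only |
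| [6] | undirected graph | none | $\widetilde O(n^{1/k})$ | $2^k-1$ |
| [7, 8, 9] | undirected graph | none | $\widetilde O(n^{1/k})$ | $O(k)$ |
| [10] | directed graph | none | $\widetilde O(n^{1/k})$ | $O(kR)$ |
| **This work** | stochastic, directed | none | $\widetilde O(n^{1/k})$ bits, or $\widetilde O(R^4n^{1/k})$ dimensions | $(R\pm O(1))^{k-1}$, **tight** |

In a stochastic environment, even an optimal action can throw the agent out of the region where its current subgoal is represented. We control such setbacks with one potential function built from truncated hitting times, and we realize this potential as a displacement readout (Theorems 2.3 and 2.4). We then show that the resulting loss of a factor $R$ per stage cannot be avoided (Theorems 3.1, 3.2 and 3.4).

Our landmark hierarchy follows [6], our landmark sampling follows Thorup and Zwick [8], and the dimension reduction is the standard random sign projection [11]. The contributions are the stochastic analysis, its horizon-free displacement form, and the lower bounds. At $R=2$ our upper bound is the $2^k-1$ of [6]. That exponential dependence can be removed for graphs, but it is necessary under noise.

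## 2 Planning with Truncated Hitting Time Embeddings

### 2.1 Problem statement

We consider a controlled Markov process (CMP) with finite state space $\mathcal X$, finite action sets $\mathcal A(x)$ and kernel $\mathcal P$. In the offline setting of [2], $\mathcal A(x)$ is the support of the behavior policy. We assume that the CMP is communicating, meaning that every state can be reached from every other.

Let $V^\pi(x,g)$ be the expected hitting time of $g$ from $x$ under $\pi$, and let $V^*=\min_\pi V^\pi$. The *stretch* of a family of policies $(\pi_g)$ is
$$\max_{x\ne g}\ V^{\pi_g}(x,g)/V^*(x,g).$$
The *drift* of a scalar or vector function $f$ is $\mathcal D_af(x)=\sum_y\mathcal P(y|x,a)f(y)-f(x)$. We write $\log$ for $\log_2$.

**Definition 2.1 (Return time).** The return time of a CMP is
$$\max_{x,a}\Big[1+\sum_y\mathcal P(y|x,a)V^*(y,x)\Big].$$

This is an all-goal version of the recoverability constant of imitation learning [12]. It equals $2$ on an undirected graph. If each move on that graph is replaced by an arbitrary neighboring move with probability at most $\epsilon<1/2$, it is at most $1+1/(1-2\epsilon)$, whatever the size of the graph.

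**Definition 2.2 (Displacement planner).** An embedding $\phi:\mathcal X\to\mathbb R^d$ defines the goal-agnostic foundation policy
$$\pi_\phi(x,z)=\arg\max_{a\in\mathcal A(x)}\langle\mathcal D_a\phi(x),z\rangle,$$
with ties broken in a fixed order. An *$m$-stage displacement planner* gives each goal a *prompt*, consisting of directions $\omega_{g,1},\dots,\omega_{g,m}\in\mathbb R^d$ and a threshold $t_g$. At state $x$ it finds the first $j$ with $\max_a\langle\mathcal D_a\phi(x),\omega_{g,j}\rangle\ge t_g$, taking $j=m$ if there is none. It then plays $\pi_\phi(x,\omega_{g,j})$. Its *width* is $md$.

Thus $\pi_\phi$ maximizes the one-step expectation of the intrinsic reward of [1].

### 2.2 The Methodology: Displacement Geometry for Optimal Control

In this section the CMP has at most $n$ states and return time at most $R$, where $n,R\ge2$. Fix an integer $1\le k\le\log n$ and $\delta\in(0,1]$, and put
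$$S_k=1+R+\dots+R^{k-1}.$$
The first result extends the displacement identity of [2], in approximate form, to optimal control. The readout also certifies the policy it induces.

**Theorem 2.3 (Displacement representation of optimal hitting times).** There are $\phi:\mathcal X\to\mathbb R^d$ and vectors $\omega_g$, with $d=O(\delta^{-2}kR^{2k+2}n^{1/k}\log^2n)$, such that $\pi_g=\pi_\phi(\cdot,\omega_g)$ satisfies
$$V^*(x,g)\le V^{\pi_g}(x,g)\le\langle\phi(g)-\phi(x),\omega_g\rangle\le(1+\delta)S_kV^*(x,g)\qquad\text{for all }x,g.$$

Switching among $k$ directions removes the exponential factor from this dimension bound.

**Theorem 2.4 (Multi-stage planning).** There is a $k$-stage displacement planner with unit directions, stretch at most $(1+\delta)S_k$, and dimension
$$d=O(\delta^{-2}k^3R^4n^{1/k}\log^2n).$$

Neither dimension depends on the diameter or on the number of actions.

### 2.3 The Algorithm: Truncated Landmark Embedding

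Both theorems use the following construction, which takes $V^*$ as input. Put $\ell=\lceil\log(n+1)\rceil$, $b=2\ell n^{1/k}$ and $V^*(Z,v)=\min_{y\in Z}V^*(y,v)$.

(i) **Landmark selection.** Start with $Z_1=\mathcal X$. While $|Z_j|>b$, use Lemma B.1 to choose a nonempty $Z_{j+1}\subseteq\mathcal X$ with $|Z_{j+1}|\le n^{-1/k}|Z_j|$ and
$$\big|\{v\in Z_j:V^*(x,v)<V^*(Z_{j+1},v)\}\big|\le b\qquad\text{for every }x.\tag{1}$$
This stops at a level $J\le k$.

(ii) **Truncation.** For $v\in Z_j$, let $r_j(v)=V^*(Z_{j+1},v)$ if $j<J$, and let $r_J(v)=\max_xV^*(x,v)$. Define
$$F_{j,v}(x)=\max\{r_j(v)-V^*(x,v),\,0\}.$$
At any state, at most $kb$ of these functions are nonzero.

(iii) **Task identifiers.** Draw independent uniform vectors $e_{j,v}\in\{\pm d^{-1/2}\}^d$ and set $\phi(x)=\sum_{j,v}F_{j,v}(x)e_{j,v}$.

(iv) **Planning.** Given $g$, put $g_1=g$, and let $g_{j+1}\in Z_{j+1}$ minimize $V^*(\cdot,g_j)$. Use the directions $\omega_{g,j}=e_{j,g_j}$, repeating the last if $J<k$, and the threshold $1-\delta/(4k)$.

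The planner pursues the most advanced subgoal toward which it can make nearly unit progress. After a setback it falls back to an earlier subgoal.

## 3 Theoretical Analysis

We now show that this trade-off is optimal, first in dimensions and then in bits. Below, $c_0>0$ is a sufficiently small absolute constant and $k\ge1$ is any integer.

### 3.1 Dimension Analysis

These bounds allow features of unlimited precision and give the planner the exact policy $\pi_\phi$ for free.

**Theorem 3.1 (Dimension lower bound).** Let $R\ge12$ and $md\le c_0n^{1/k}/(kR^6\log n)$. There is a CMP with at most $n$ states and return time at most $R$ on which every $m$-stage displacement planner of dimension $d$ has stretch at least $(R-11)^k$.

The hard environment is a tree of rooms. Advancing to the next room needs a key that depends on the agent's position, and a failed attempt randomizes that position. A small representation knows the keys at only a few positions. Walking back to one of them risks slipping to the previous room, and slips then outnumber advances by about $R$ to one. This ratio compounds over $k$ levels.

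That environment has many actions, but the exponential loss does not require them.

**Theorem 3.2 (Two actions).** Let $R\ge11\log n$ and $md\le c_0n^{1/(k+1)}/(R^5\log n)$. There is a two-action CMP with at most $n$ states and return time at most $R$ on which every $m$-stage displacement planner of dimension $d$ has stretch at least $(R/\log n-9)^k$.

### 3.2 Capacity Analysis

Nonlinear readouts, graph search and recurrent policies obey the same law.

**Definition 3.3 (Capacity).** An *architecture of capacity $s$* is a fixed randomized map, with no limit on computation. Its inputs are a parameter string $W\in\{0,1\}^{sn}$, the goal, the current state and a memory string in $\{0,1\}^s$. It outputs an action and the next memory string. The map may depend on the state and action sets, while $W$ may depend arbitrarily on the whole CMP.

**Theorem 3.4 (Arbitrary architectures).** Consider CMPs with at most $n$ states, at most $n^2$ actions per state, and return time at most $R$.

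(a) For $k\le\log n$, one architecture of capacity $O(kn^{1/k}\log^2n)$ attains stretch at most $S_k$ on all of them.

(b) Let $R\ge11$ and $\log n\le s\le c_0n^{1/k}/(kR^2)$. For every architecture of capacity $s$, there is such a CMP on which every $W$ has stretch at least $(R-9)^k$.

Let $S^*(n,R,s)$ be the best stretch that can be guaranteed on this class with budget $s$. The next statement holds whether the budget means width or capacity.

**Corollary 3.5 (Dimension–time law).** Fix $R\ge13$ and let $n\to\infty$.

(a) For fixed $k\ge2$ and $1/k<\gamma<1/(k-1)$,
$$(R-11)^{k-1}\le S^*(n,R,n^\gamma)\le(1+o(1))(1+R+\dots+R^{k-1}).$$

(b) For fixed $a\ge7$, $\ S^*(n,R,\log^an)=n^{\Theta(1/\log\log n)}$.

The two sides of (a) agree, including the leading constant, as $R/k\to\infty$. Part (b) contrasts with deterministic CMPs, where polylogarithmic capacity gives stretch $O(R\log n)$ by [10].

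## 4 Open Questions and Scientific Impact

At a given return time, the displacement design of [1, 2] attains essentially the best worst-case trade-off of any architecture. Its success does not require linear latent dynamics, and the cost of compression is set by how hard one step is to undo.

The guarantees are informative when $R$ is small compared with $n$. They concern representation: the construction uses exact hitting times, and learning it from offline trajectories remains open. We also do not know the exact trade-off for two actions, or whether a single direction per goal needs a factor exponential in $k$, as in Theorem 2.3.

## A Basic Concepts

We use the Bellman equation $\min_a\mathcal D_aV^*(\cdot,g)(x)=-1$ for $x\ne g$ [13]. We also use the triangle inequality for $V^*$, which follows by concatenating policies. The first lemma is Foster's drift criterion.

**Lemma A.1.** If $f$ has drift at least $1$ under a stationary policy $\pi$ at every $x\ne g$, then $V^\pi(x,g)\le f(g)-f(x)$.

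*Proof.* For the hitting time $T$, summing drifts gives $\mathbb E[T\wedge t]\le\mathbb Ef(X_{T\wedge t})-f(x)$. Since $f$ is bounded, $T$ is almost surely finite. Let $t\to\infty$. ∎

**Lemma A.2.** If the return time is at most $R$, then $V^*(y,x)\le(R-1)V^*(x,y)$.

*Proof.* By the triangle inequality, $V^*(\cdot,x)$ has drift at most $R-1$ under every action. Sum these drifts along an optimal policy from $x$ to $y$. ∎

**Sign patterns.** Warren's theorem, in the form given in [14], says that $N\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(8eDN/v)^v$ sign patterns in $\{-,0,+\}^N$. Together with the trivial bound $3^N$, this shows that any $N$ quadratics in $v$ variables have at most
$$(44N)^v\tag{2}$$
sign patterns.

**A tail bound.** Let $Y_1,\dots,Y_M\in[0,1]$ be independent with means at most $p/4$. Since $2^y\le1+y$ on $[0,1]$, Markov's inequality gives
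$$\Pr\Big[\sum_iY_i>pM\Big]\le2^{-pM}e^{pM/4}\le2^{-pM/2}.\tag{3}$$

## B Auxiliary Lemmata

### B.1 The embedding

**Lemma B.1 (Landmarks).** If $|Z_j|>b$, there is a nonempty $Z_{j+1}$ of size at most $2\ell|Z_j|/b$ satisfying (1).

*Proof.* Start with the empty set, using the convention $V^*(\emptyset,v)=\infty$. Let $U$ be the set of states violating (1). Add $h=\lfloor2|Z_j|/b\rfloor$ independent uniform samples from $U$.

Fix $v\in Z_j$. By exchangeability, a further uniform $x\in U$ is strictly closer to $v$ than all the samples with probability at most $1/(h+1)$. So for some outcome, the number of such pairs $(x,v)\in U\times Z_j$ is at most $|U||Z_j|/(h+1)\le|U|b/2$. At most half of $U$ then still violates (1), and no new violations arise. After at most $\ell$ rounds none remain. ∎

Fix a goal $g$ and write $F_j=F_{j,g_j}$. Call stage $j$ *available* at $x$ if $x\ne g_j$ and at least one of the following holds: $F_j(x)>0$, or $x=g_{j+1}$, or $j=J$.

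**Lemma B.2 (Stages).**

(a) $F_{j,v}(y)-F_{j,v}(x)\le V^*(x,y)$ for all $x,y,j,v$. Consequently $\mathcal D_aF_{j,v}\ge-(R-1)$ for every action.

(b) If $j$ is available at $x$, an optimal action $a$ for reaching $g_j$ has $\mathcal D_aF_j(x)\ge1$.

(c) Some stage is available at every $x\ne g$. If $j^*$ is the first one, then $\mathcal D_aF_i(x)\ge0$ for all $i<j^*$ and all $a$.

*Proof.* (a) The triangle inequality gives $V^*(x,v)-V^*(y,v)\le V^*(x,y)$, and truncation preserves this bound. For the drift, exchange $x$ and $y$ and average over $y\sim\mathcal P(\cdot|x,a)$.

(b) In all three cases $V^*(x,g_j)\le r_j(g_j)$. So $F_j\ge r_j(g_j)-V^*(\cdot,g_j)$ everywhere, with equality at $x$. Apply the Bellman equation.

(c) If $x$ is none of the $g_i$, then $J$ is available. Otherwise let $i_0$ be the first index with $g_{i_0}=x$. Then $i_0>1$, and $i_0-1$ is available. In either case $x\ne g_i$ for $i<j^*$. These stages are unavailable, so $F_i(x)=0$, while $F_i\ge0$ everywhere. ∎

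**Lemma B.3 (Projection).** Let $\epsilon\in(0,1)$ and $d=\lceil2\epsilon^{-2}kbR^4\ln(4kn^3)\rceil$. Put $\underline V(x,y)=\min\{V^*(x,y),V^*(y,x)\}$. With probability at least $1/2$, for all $x,y,j,v,a$,
$$\big|\langle\phi(y)-\phi(x),e_{j,v}\rangle-(F_{j,v}(y)-F_{j,v}(x))\big|\le\epsilon\,\underline V(x,y)/R,\tag{4}$$
$$\big|\langle\mathcal D_a\phi(x),e_{j,v}\rangle-\mathcal D_aF_{j,v}(x)\big|\le\epsilon.\tag{5}$$

*Proof.* Fix $x\ne y$, and let $\Delta=(F_{j,v}(y)-F_{j,v}(x))_{j,v}$. It has at most $kb$ positive entries, each at most $V^*(x,y)$. It has at most $kb$ negative entries, each at least $-V^*(y,x)$. By Lemma A.2,
$$\|\Delta\|_2^2\le kb\,(1+(R-1)^2)\,\underline V(x,y)^2\le kbR^2\,\underline V(x,y)^2.$$
Conditional on $e_{j,v}$, the error in (4) is a Rademacher sum whose squared coefficients add to at most $\|\Delta\|_2^2/d$. By Hoeffding's inequality, (4) fails with probability at most $2\exp(-\epsilon^2d/(2kbR^4))$. A union bound over at most $kn^3$ choices proves (4). Averaging it over $y\sim\mathcal P(\cdot|x,a)$ gives (5). ∎

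### B.2 The hard environment

Fix $\theta\ge4$ and an integer $B\ge2$. Put
$$q=\theta^{-3},\qquad\rho=q\theta/2,\qquad\eta=q/\theta,\qquad p=1/(2\theta^2),\qquad K=\lceil4/p\rceil.$$
Note that $K+1\le9\theta^2$.

Take the tree of words over $[B]$ of length at most $k$, and add a parent $\bot$ above its root. Write $u^-$ for the parent of $u$. Every node $u$, including $\bot$, has a *lobby* state $o_u$, so there are at most $3B^k$ lobbies. Every word $u$ of length less than $k$ also has a nonempty set $H_u$ of *hall* states. Every hall $x$ and letter $c\in[B]$ have a key $\sigma(x,c)\in[K]$.

The CMP $\mathcal M_\sigma$ has the following actions.

- At $o_\bot$, move to the root lobby with probability $q$, and otherwise stay.
- At a leaf lobby $o_u$, move to $o_{u^-}$ with probability $\rho$, and otherwise stay.
- *Walk* from $o_u$ to any chosen $x\in H_u$, or from $x\in H_u$ to $o_u$. With probability $\rho$ the walk ends at $o_{u^-}$ instead.
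- *Climb* from $x\in H_u$ with a chosen pair $(\beta,c)\in[K]\times[B]$. Move to $o_{uc}$ with probability $q\mathbf 1\{\beta=\sigma(x,c)\}$ and to $o_{u^-}$ with probability $\eta$. Otherwise move to a uniform hall of $H_u$. We call this last outcome a *shuffle*.

The CMP is communicating, and its state and action sets do not depend on $\sigma$.

**Lemma B.4 (Fast return).** Let $\tau=(1+2/\theta)/q$. Then $V^*(o_{u^-},o_u)\le\tau$ for every $u\ne\bot$, and $\mathcal M_\sigma$ has return time at most $\theta+7$.

*Proof.* Put $w=(1+\rho\tau)/(1-\rho)$. Since $\rho\tau=\theta/2+1$, we have $w\le\theta/2+9/4$.

The first claim holds at the root. Suppose it holds at $u$, and let $A=V^*(o_u,o_{uc})$ and $H=\max_{x\in H_u}V^*(x,o_{uc})$. Walking, and climbing with the correct key, give respectively
$$A\le1+\rho(\tau+A)+(1-\rho)H,\qquad H\le1+\eta(\tau+A)+(1-\eta-q)H.$$
The first inequality says $A-w\le H$. The second says $(\eta+q)H\le1+\eta(\tau+A)$. Hence
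$$qA\le1+\eta\tau+(\eta+q)w\le1+\Big(\frac1\theta+\frac2{\theta^2}\Big)+\frac2{\theta^2}\le q\tau.$$
This completes the induction.

It follows that $V^*(x,o_u)\le1+\rho\tau\le w$ for $x\in H_u$. Also $V^*(o_u,x)\le1+\rho(\tau+V^*(o_u,x))$, so $V^*(o_u,x)\le w$. Repeated walking, or waiting at a leaf, gives $V^*(o_u,o_{u^-})\le1/\rho$.

The return times of the four kinds of action are therefore at most
$$1+q/\rho,\qquad1+\rho\tau,\qquad2w,\qquad1+\eta\tau+q/\rho+2w.$$
Since $\eta\tau\le3/8$ and $q/\rho\le1/2$, each is at most $\theta+7$. ∎

Fix a leaf $c_1\cdots c_k$ with prefixes $u_0,\dots,u_k$. Put $u_{-1}=\bot$ and $g=o_{u_k}$. Call a policy, possibly history dependent, *blind for $g$* if the following holds for every $0\le j<k$. After any shuffle in $H_{u_j}$, the next action is a climb with key $\sigma(x,c_{j+1})$ with probability at most $p$. Here $x$ is the new hall, and the probability is conditional on everything that happened before $x$ was drawn.

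**Lemma B.5 (Slow ascent).** A policy blind for $g$ needs expected time at least $\theta^k/q$ to reach $g$ from $o_{u_{k-1}}$.

*Proof.* Put $\Delta_j=\theta^j/q$, $\psi_{-1}=0$ and $\psi_j=\psi_{j-1}+\Delta_j$. Define a bounded process $\Psi_t$ by the following table.

| Position at time $t$ | $\Psi_t$ |
|---|---|
| $o_{u_j}$, or a subtree that branches off the path at $u_j$ | $\psi_j$ |
| a hall of $H_{u_j}$ entered by a walk | $\psi_j+\rho\Delta_j$ |
| a hall of $H_{u_j}$ entered by a shuffle | $\psi_j-(\rho-\eta/2)\Delta_j$ |

The drift at $o_\bot$ is $q\Delta_0=1$. Off the path it is zero, because a subtree branching at $u_j$ can be left only through $o_{u_j}$. At $o_{u_j}$ with $0\le j<k$, it is $(-\rho+(1-\rho)\rho)\Delta_j\le0$.

At a hall $x\in H_{u_j}$, let $I$ indicate a climb with key $\sigma(x,c_{j+1})$. Given the action, the mean of $(\Psi_{t+1}-\psi_j)/\Delta_j$ is $-\rho$ for a walk. For a climb it is at most
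$$-\eta+q\theta I-(1-\eta-q)(\rho-\eta/2)\le-\rho+2\rho I,$$
because $q\theta=2\rho$ and $(\eta+q)\rho\le\eta/2$.

So the drift at a hall entered by a walk is at most $2\rho(I-1)\Delta_j\le0$. At a hall entered by a shuffle it is at most $(2\rho I-\eta/2)\Delta_j$. By blindness, the latter has mean at most $(2\rho p-\eta/2)\Delta_j=0$.

Let $T$ be the hitting time of $g$. Summing expected increments gives $\mathbb E\Psi_{T\wedge t}-\psi_{k-1}\le\mathbb E[T\wedge t]$. If $\mathbb ET$ is finite, letting $t\to\infty$ gives $\mathbb ET\ge\psi_k-\psi_{k-1}=\theta^k/q$. ∎

A *key rule* assigns to each hall a subprobability distribution on $[K]$. Its *accuracy* on a tree edge $(u,c)$ is the probability that it outputs $\sigma(x,c)$ at a uniform $x\in H_u$.

**Lemma B.6 (An unlearned path).** Let $|H_u|=B^{k-|u|}$. Consider at most $2^L$ lists, each containing at most $2^{L'}$ key rules and fixed independently of $\sigma$. Suppose that
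$$L'\le pB/4\qquad\text{and}\qquad L+2B^k<pB^{k+1}/4.$$
Then some $\sigma$ has the following property. For every list there is a root-to-leaf path on whose edges all rules of the list have accuracy at most $p$.

*Proof.* Draw the keys independently and uniformly, and fix a list. Call $(u,c)$ *learned* if some rule of the list has accuracy above $p$ on it. By (3) and $|H_u|\ge B$, this has probability at most
$$2^{L'-p|H_u|/2}\le2^{-p|H_u|/4}.$$
Different edges involve disjoint keys, so these events are independent.

The edge $(u,c)$ lies above $|H_u|/B$ leaves. Hence any edge set $E$ meeting all root-to-leaf paths satisfies $\sum_{(u,c)\in E}|H_u|\ge B^{k+1}$. Such a set is entirely learned with probability at most $2^{-pB^{k+1}/4}$.

The tree has at most $2B^k$ edges. A union bound over lists and edge sets gives failure probability at most $2^{L+2B^k-pB^{k+1}/4}<1$. ∎

## C Main Results

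### C.1 Proof of Theorem 3.4(a)

At $x\ne g$, play an optimal action for $g_j$, where $j$ is the first available stage. Put $\Phi=\sum_{i\le J}R^{J-i}F_i$. By Lemma B.2, its drift is at least
$$R^{J-j}-(R-1)\sum_{i>j}R^{J-i}=1.\tag{6}$$
By Lemmas A.1 and B.2(a), the expected hitting time is at most
$$\Phi(g)-\Phi(x)\le S_kV^*(x,g).\tag{7}$$

To implement this policy, store for each state $x$ the pairs $(j,v)$ with $F_{j,v}(x)>0$ or $j=J$, each with an optimal action from $x$ toward $v$. There are at most $kb$ such pairs. For each goal, store the chain $g_1,\dots,g_J$ and an optimal action from each $g_{j+1}$ toward $g_j$. This takes $O(kb\log n)$ bits per state and no memory. ∎

### C.2 Proof of Theorem 2.3

Apply Lemma B.3 with $\epsilon=\delta/(4S_k)$. Since $S_k\le2R^{k-1}$, the dimension is as stated. Put
$$\omega_g=(1-\delta/4)^{-1}\sum_{j\le J}R^{J-j}e_{j,g_j},\qquad f=\langle\phi(\cdot),\omega_g\rangle.$$
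By (5) and (6), at each $x\ne g$ some action gives $f$ drift at least $(1-\epsilon S_k)/(1-\delta/4)=1$. The policy $\pi_g$ maximizes this drift, so Lemma A.1 gives $V^{\pi_g}(x,g)\le f(g)-f(x)$. By (4) and (7),
$$f(g)-f(x)\le\frac{1+\delta/4}{1-\delta/4}\,S_kV^*(x,g)\le(1+\delta)S_kV^*(x,g).\qquad∎$$

### C.3 Proof of Theorem 2.4

Apply Lemma B.3 with $\epsilon=\delta/(4k)$, so that the threshold is $1-\epsilon$. Put $\alpha=1/(1-2\epsilon)$.

At $x\ne g$, the first available stage $j^*$ passes the threshold by Lemma B.2(b) and (5). The planner therefore selects some $j\le j^*$. Under its action, $F_j$ has drift at least $1-2\epsilon=1/\alpha$ by (5). By Lemma B.2, $F_i$ has drift at least $0$ for $i<j$, and at least $-(R-1)$ for $i>j$.

So $\Phi_\alpha=\sum_i\alpha(\alpha R)^{J-i}F_i$ has drift at least
$$(\alpha R)^{J-j}-\alpha(R-1)\frac{(\alpha R)^{J-j}-1}{\alpha R-1}\ge1,$$
because $\alpha(R-1)\le\alpha R-1$. Lemmas A.1 and B.2(a) bound the stretch by $\alpha^kS_k$. Finally, $\alpha^k\le1/(1-\delta/2)\le1+\delta$. ∎

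### C.4 Proof of Theorem 3.4(b)

Take $\theta=R-7$, $|H_u|=B^{k-|u|}$ and $B=\lfloor(n/(k+3))^{1/k}\rfloor$. Then $\mathcal M_\sigma$ has at most $(k+3)B^k\le n$ states and at most $n^2$ actions per state. Its return time is at most $R$ by Lemma B.4.

For small $c_0$ we have $B\ge n^{1/k}/8\ge\max\{k,2\}$. Hence $n\le e(k+3)B^k\le11kB^k$, and
$$pB/4\ge n^{1/k}/(64R^2)>22ks.$$

Each parameter string $W$ gives a list of key rules, one for each goal and memory string. Lemma B.6 applies with $L=sn$ and $L'=s+\log n\le2s$, since $L+2B^k\le22ksB^k$. Fix the resulting $\sigma$.

Given $W$, let $g$ be the leaf lobby at the end of its unlearned path. The next memory string is chosen before a shuffle draws the next hall, so the controller is blind for $g$. By Lemmas B.4 and B.5, its stretch is at least
$$\frac{\theta^k}{1+2/\theta}\ge(\theta-2)^k=(R-9)^k.\qquad∎$$

### C.5 Proof of Theorem 3.1

The policy $\pi_\phi$ sees the transition laws at its current state, so we make it commit to a key one step early. Take $\theta=R-8$, $\zeta=1/(\theta+7)$ and $|H_u|=B^{k-|u|}$. Modify $\mathcal M_\sigma$ as follows.

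- At a hall $x$, the only actions are deterministic moves to new *door* states $(x,\beta)$, $\beta\in[K]$.
- At $(x,\beta)$, the agent may step back to $x$ deterministically. It may instead use the original walk from $x$, or an original climb from $x$ with key $\beta$.
- Every original action, at a door or a lobby, takes effect with probability $\zeta$ and otherwise leaves the state unchanged.

Simulating one original step takes expected time between $1/\zeta$ and $1+1/\zeta$. The deterministic moves have return time $2$. Every other action has return time at most
$$1+\zeta\big[(1+1/\zeta)(\theta+6)+1\big]=\theta+8=R.$$

Choose $B=\lfloor(n/((k+3)(K+1)))^{1/k}\rfloor$, so that there are at most $n$ states. For small $c_0$ we have $B\ge n^{1/k}/(72R^2)\ge\max\{k,2\}$, $\ n\le100kR^2B^k$ and $m\le n$.

Let $\beta_g(x)$ be the door that a planner chooses at hall $x$ for goal $g$. Transitions from halls are deterministic and independent of $\sigma$. So all these choices are determined by the signs of the quadratics
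$$\langle\phi(y)-\phi(y'),\omega_{g,j}\rangle\qquad\text{and}\qquad\langle\phi(y)-\phi(y'),\omega_{g,j}\rangle-t_g.\tag{8}$$
There are at most $2mn^3$ of them, in at most $3nmd$ variables. By (2), there are at most $2^L$ lists $(\beta_g)_g$, where
$$L=O(nmd\log n)=O(kR^2md\log n)\,B^k.$$
Since $pB/4\ge n^{1/k}/(576R^4)$, Lemma B.6 applies with $L'=\log n$ when $c_0$ is small. Fix the resulting $\sigma$.

Given a planner, take the leaf lobby $g$ at the end of its unlearned path, and start from $o_{u_{k-1}}$. The planner is deterministic and stationary. If with positive probability it steps back from a door, it loops forever and its stretch is infinite.

Otherwise it simulates a policy of $\mathcal M_\sigma$ that climbs from $x$ only with key $\beta_g(x)$. That policy is blind for $g$. By Lemmas B.4 and B.5, the stretch is at least
$$\frac{\zeta^{-1}\theta^k/q}{(1+\zeta^{-1})\tau}=\frac{\theta^k}{(1+\zeta)(1+2/\theta)}\ge\theta^{k-1}(\theta-3)\ge(R-11)^k.\qquad∎$$

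### C.6 Proof of Theorem 3.2

Take $\theta=R/\log n-7$, $|H_u|=B$ and $B=\lfloor(n/(20K))^{1/(k+1)}\rfloor$. For small $c_0$ we have $B\ge n^{1/(k+1)}/(28R)\ge2$ and $m\le n$. The CMP $\mathcal M_\sigma$ has at most $5B^k$ states.

Let $h_1=\lceil\log K\rceil$ and $h=h_1+\lceil\log(B+1)\rceil$. At each state, fix a surjection from $\{0,1\}^h$ onto its actions. At a hall, the first $h_1$ bits determine the key, and the remaining bits select a letter or the walk.

In the new CMP, a state is an original state together with a bit string of length less than $h$. The two actions append a bit. The $h$-th bit triggers the encoded transition and clears the string. There are at most $5B^k2^h\le20KB^{k+1}\le n$ states, and so $h\le\log n$.

Each original step takes exactly $h$ new steps. After any action, the agent can finish the string, return to the original state and retype its prefix. The return time is thus at most $h(\theta+7)\le R$.

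Fix a room $H_u$. Call an array in $[K]^{H_u\times[B]}$ *realizable* if there are one embedding and $B$ prompts such that its $(x,c)$ entry is the key typed at $x$ under prompt $c$. These keys depend only on the prompts and on the features of at most $4KB$ states. They are determined by at most $2mn^3$ quadratics of the form (8), in at most $6KBmd$ variables.

By (2), there are $2^{O(KBmd\log n)}$ realizable arrays. For small $c_0$ this is less than $2^{pB^2/2}$. By (3), we can choose $\sigma$ on this room so that it agrees with each realizable array in at most $pB^2$ entries. Do so in every room.

Now fix a planner with embedding $\phi$. Every room has a letter on whose edge no prompt has accuracy above $p$. Otherwise, one accurate prompt per letter would give a realizable array with more than $pB^2$ agreements.

Follow such letters from the root to a leaf lobby $g$. The policy that the planner induces in $\mathcal M_\sigma$ is blind for $g$. By Lemmas B.4 and B.5, its stretch is at least $(\theta-2)^k=(R/\log n-9)^k$. ∎

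### C.7 Proof of Corollary 3.5

(a) For the upper bound, apply Theorem 2.4 with $\delta=1/\log n$, or Theorem 3.4(a). Both use budget $n^{1/k+o(1)}\le n^\gamma$. For the lower bound, apply Theorem 3.1 or 3.4(b) with $k-1$ in place of $k$. Their environments have at most $n^2$ actions per state.

(b) Taking $k=\lceil\log n/\log\log n\rceil$ and $\delta=1$ gives width and capacity at most $\log^7n$, with stretch at most $4R^{k-1}$. Taking $k=\lfloor\log n/((a+3)\log\log n)\rfloor$ gives $n^{1/k}\ge\log^{a+3}n$. The lower bounds then apply and give stretch at least $2^k$. ∎
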